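# Exact ranks of the variable projection Jacobian and Hessian at the minimizers of the weighted low-rank approximation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a minimizer of the rank-$k$ Weighted Low-Rank Approximation (WLRA) problem for a $p\times n$ matrix, the variable projection Jacobian and Hessian have rank at most $k(p-k)$. Terray proved equality for the Jacobian when $k$ suitable columns are fully observed, and obtained it for the Hessian under a positive definiteness hypothesis. We determine exactly when these hypotheses can be removed. For fixed weights and generic data, both ranks equal $k(p-k)$ at every local minimizer if and only if the pattern of nonzero weights is finitely completable. The size of the residual plays no role.

We also prove that the WLRA problem has at most one solution for generic data if and only if the pattern is uniquely completable. In that case Kaufman's approximate Jacobian has rank $k(p-k)$ at every local minimizer as well. A $4\times4$ example shows that finite completability does not suffice for this last conclusion. For arbitrary patterns, we give the optimal lower bound on the rank of the Hessian and identify the entries that the fit determines up to finitely many values.

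## 1 Introduction

Consider a data matrix $X\in\mathbb R^{p\times n}$, a matrix $W$ of nonnegative weights of the same size, and an integer $1\le k<\min(p,n)$. The WLRA problem is

$$
\min_{\operatorname{rank}Y\le k}\ \varphi(Y)=\frac12\sum_{i,j}W_{ij}(X_{ij}-Y_{ij})^2. \tag{P0}
$$

A zero weight marks a missing entry, and we call $\Omega=\{(i,j):W_{ij}>0\}$ the *pattern*. Variable projection methods [11, 19] write $Y=AB$ and eliminate $B$ by solving a linear least-squares problem with coefficient matrix $F$. This leaves a cost function $\psi(A)$ on $\mathbb R^{p\times k}$. Second-order algorithms for $\psi$ use its Hessian $H$, the Jacobian $J=-(M+L)$ of its residual, or Kaufman's approximation $-M$ of $J$ [14]. Their linear systems are always singular at a solution, and implementations rely on knowing the null spaces exactly.

These null spaces were studied by Ruhe [19], by Okatani and Deguchi [16] and, for general weights, by Terray [22]. When $A$ has rank $k$, the matrices $J$ and $M$ have rank at most $k(p-k)$, and so does $H$ at a stationary point [22, Theorems 5.2 and 5.9]. Equality holds for $J$ and $M$ if $k$ columns of $W$ contain no zero and the corresponding columns of $B$ are independent [22, Theorem 5.3]. The analysis culminates in [22, Theorem 5.10]. It gives $\operatorname{null}H=\operatorname{null}J$ and $\operatorname{rank}H=k(p-k)$ at a stationary point, and hence the Morse–Bott property, under three hypotheses:

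- **(H1)** $F$ has full column rank near the point;
- **(H2)** $J$ has rank $k(p-k)$ near the point;
- **(H3)** $H$ is positive definite on $(\operatorname{null}J)^\perp$.

All three concern the unknown minimizer. Even (H1) needs justification, since missing entries create discontinuities in the terms of $\psi$ [22, Theorem 3.14].

Several lines of work bear on these hypotheses. Rebjock and Boumal [18] show that the Morse–Bott property is equivalent to the Polyak–Łojasiewicz inequality. Such inequalities have been established under restricted isometry [3] and through composition and symmetry rules [13], and growth conditions for factorized semidefinite programs are studied in [6]. The theory of matrix completability [9, 15, 21] describes the patterns that determine a generic matrix of rank *exactly* $k$, uniquely or up to finitely many choices. Shapiro, Xie and Zhang [20] obtain local uniqueness from a rank condition at the solution.

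Completability describes generic pairs $(A,B)$, but the minimizers for generic real data need not be generic pairs. Over the complex numbers, the best approximation of a generic point avoids any prescribed proper subvariety; over the reals it need not [17]. In Theorem 4.4 below, a minimizer stays at a singular point of the parametrization for a whole open set of data. Such points, called spurious critical points in [23], are not covered by the usual transversality argument.

We show that completability nevertheless decides the question, however far $X$ is from rank $k$. Fix $W$, and let $X$ avoid a suitable algebraic hypersurface.

1. Hypotheses (H1)–(H3) hold at *every* local minimizer of $\psi$, for generic $X$, if and only if $\Omega$ is finitely completable (Theorem 4.2, the main result). This condition on the pattern can be tested with one rank computation at a random point.
2. Problem (P0) has at most one solution for generic $X$ if and only if $\Omega$ is uniquely completable. In that case $M$, $J$ and $H$ have the same null space at every local minimizer (Theorem 4.3).
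3. For every pattern, the Hessian of the factorized cost function at a local minimizer has rank at least the maximal rank of the parametrization (Theorem 4.1).

The infimum in (P0) may be unattained [10]. Our results describe all the local minimizers that exist.

Section 2 fixes the notation. Section 3 studies least-squares problems with an arbitrary quadratic model and contains the core of the argument. Section 4 applies these results to the variable projection framework, and Section 5 concludes.

## 2 Definitions and preliminaries

### 2.1 Separable forms of the WLRA problem

Let $m=|\Omega|$. For $Y\in\mathbb R^{p\times n}$, write $[Y]=(\sqrt{W_{ij}}\,Y_{ij})_{(i,j)\in\Omega}\in\mathbb R^m$, and put $x=[X]$. The factorized and variable projection cost functions are

$$
\varphi^*(A,B)=\tfrac12\|x-[AB]\|^2,\qquad \psi(A)=\min_{B\in\mathbb R^{k\times n}}\varphi^*(A,B).
$$

We treat the matrices of [22] as linear maps and omit their rows with zero weight. Given $A$, let

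$$
FD=[AD],\qquad \widehat B=F^+x,\qquad R=W\odot(X-A\widehat B),
$$

$$
UC=[C\widehat B],\qquad VC=C^TR,\qquad M=(I-FF^+)U,\qquad L=(F^+)^TV.
$$

Here $F^+$ is the pseudo-inverse and $\odot$ is the entrywise product.

Suppose that $F$ is injective. Then $\widehat B$ and $\psi$ are analytic near $A$. By [22, Subsections 5.2 and 5.3], the Jacobian of $x-[A\widehat B]$ and the Hessian of $\psi$ are

$$
J=-(M+L),\qquad H=M^TM-L^TL+U^TL+L^TU. \tag{2.1}
$$

The ranges of $M$ and $L$ are orthogonal, so $\operatorname{null}J=\operatorname{null}M\cap\operatorname{null}L$. Moreover, $H$ is the Schur complement of $F^TF$ in

$$
\nabla^2\varphi^*(A,\widehat B)=\begin{bmatrix}U^TU&U^TF-V^T\\ F^TU-V&F^TF\end{bmatrix}.
$$

Hence $(C,D)\mapsto C$ is an isomorphism from $\operatorname{null}\nabla^2\varphi^*$ onto $\operatorname{null}H$, and

$$
\operatorname{rank}\nabla^2\varphi^*=kn+\operatorname{rank}H,\qquad \operatorname{rank}\begin{bmatrix}U&F\end{bmatrix}=kn+\operatorname{rank}M. \tag{2.2}
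$$

If $A$ is a local minimizer of $\psi$, then $(A,\widehat B)$ is a local minimizer of $\varphi^*$, because $\varphi^*(A',B')\ge\psi(A')$. This needs no regularity of $\psi$. Conversely, if $(A,B)$ is a local minimizer of $\varphi^*$ and $F$ is injective, then $B=\widehat B$ and $A$ is a local minimizer of $\psi$, by continuity of $\widehat B$.

The function $\varphi^*$ is invariant under $(A,B)\mapsto(AZ,Z^{-1}B)$. At a stationary point, its Hessian therefore vanishes on

$$
\mathcal G=\{(AZ,-ZB):Z\in\mathbb R^{k\times k}\}.
$$

Finally, the map $(C,D)\mapsto CB+AD$ has rank

$$
pn-(p-\operatorname{rank}A)(n-\operatorname{rank}B)\le k(p+n-k). \tag{2.3}
$$

Equality holds exactly when $A$ and $B$ both have rank $k$. The null space of this map is then $\mathcal G$, which has dimension $k^2$.

### 2.2 Completable patterns

Let $d(\Omega)$ be the maximal rank of the Jacobian of $(A,B)\mapsto[AB]$. It does not depend on the values of the nonzero weights, and it is attained outside a proper algebraic subset. The following notions come from [15, 21]; we use them over the reals.

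**Definition 2.1.** A position $(i,j)$ is *finitely completable* if $d(\Omega\cup\{(i,j)\})=d(\Omega)$. The pattern is *finitely completable* if every position is, or equivalently if $d(\Omega)=k(p+n-k)$.

Let $\mathcal B$ be the set of pairs $(A,B)$ for which some $Y\ne AB$ of rank at most $k$ satisfies $[Y]=[AB]$. The pattern is *uniquely completable* if $\mathcal B$ has empty interior.

For example, a pattern with $k$ complete columns and at least $k$ entries in each column is uniquely completable. For generic $AB$, the complete columns determine the column space, and $k$ entries then determine each remaining column. Sufficient conditions that require no complete column are given in [9].

**Lemma 2.1.** *If $(i,j)$ is not finitely completable, there is a nonempty open set of pairs $(A,B)$ through each of which passes a smooth curve on which $[AB]$ is constant and $(AB)_{ij}$ is not. In particular, a uniquely completable pattern is finitely completable.*

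*Proof.* Take the open set on which the Jacobians for $\Omega$ and for $\Omega\cup\{(i,j)\}$ both have maximal rank. By the constant rank theorem, the level sets of $[AB]$ there are manifolds tangent to the null space of the first Jacobian. Since the two ranks differ, the differential of $(AB)_{ij}$ does not vanish on this null space. $\square$

### 2.3 Semialgebraic sets and generic data

A property holds for *generic* $X$ if it holds whenever $x$ lies outside the zero set of some nonzero polynomial. This polynomial may depend on $W$ and $k$. We use the following standard facts [4, Chapters 2 and 9].

- **(S1)** A set defined by a first-order formula in polynomial inequalities is semialgebraic and has finitely many connected components. A semialgebraic subset of a semialgebraic manifold that has empty interior is nowhere dense and has smaller dimension. In $\mathbb R^m$, such a subset lies in the zero set of a nonzero polynomial.
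- **(S2)** A semialgebraic set can be partitioned into finitely many smooth semialgebraic manifolds, called strata, compatibly with finitely many given semialgebraic subsets. If it has dimension $d$, so does its closure, and it is locally a smooth $d$-manifold outside a subset of smaller dimension. A semialgebraic function on $\mathbb R^m$ is smooth outside a set of dimension less than $m$.
- **(S3)** The critical values of a polynomial map from a smooth semialgebraic manifold to $\mathbb R^m$ form a semialgebraic set of dimension less than $m$. The image of a polynomial map on $\mathbb R^N$ has dimension equal to the maximal rank of its Jacobian.

A smooth function has the *Morse–Bott property* at a stationary point if its stationary points nearby form a manifold whose tangent space at that point is the null space of the Hessian.

## 3 Least-squares problems with a quadratic model

Let $\beta:\mathbb R^N\times\mathbb R^N\to\mathbb R^m$ be any symmetric bilinear map, and put

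$$
\Phi(u)=\tfrac12\beta(u,u),\qquad f_x(u)=\tfrac12\|x-\Phi(u)\|^2.
$$

The Jacobian of $\Phi$ is $E(u)=\beta(u,\cdot)$, and we denote its maximal rank by $d$. For $r\in\mathbb R^m$, define the symmetric matrix $Q(r)$ by $\langle Q(r)v,w\rangle=\langle r,\beta(v,w)\rangle$. With $r=x-\Phi(u)$, the gradient and Hessian of $f_x$ are

$$
\nabla f_x(u)=-E(u)^Tr=-Q(r)u,\qquad H_*=E(u)^TE(u)-Q(r). \tag{3.1}
$$

The function $\varphi^*$ is the case $u=(A,B)$, $\Phi(u)=[AB]$. There $d=d(\Omega)$ and

$$
E(u)(C,D)=[CB+AD],\qquad Q(r)(C,D)=(RD^T,\,C^TR),\qquad R=W\odot(X-AB).
$$

### 3.1 Properties of the stationary points

Define

$$
\mathcal C=\{(u,r):Q(r)u=0\},\qquad \pi(u,r)=\Phi(u)+r.
$$

The stationary points of $f_x$, paired with their residuals, form the set $\mathcal C\cap\pi^{-1}(x)$.

Fix a semialgebraic set $\mathcal B\subset\mathbb R^N$; in Section 4 it will be the set of Definition 2.1. By (S2), we can partition $\mathcal C$ into finitely many strata such that, on each stratum,

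- the ranks of $Q(r)$ and $E(u)$ are constant;
- the condition $u\in\mathcal B$ holds everywhere or nowhere.

Call $x$ *regular* if it is a regular value of the restriction of $\pi$ to every stratum. By (S1) and (S3), generic $x$ is regular. For a point $s=(u,r)$ of a stratum $\Sigma$, with tangent space $T_s\Sigma$, put

$$
\mathcal P_s=\{\dot u:(\dot u,\dot r)\in T_s\Sigma\ \text{for some }\dot r\}.
$$

Stratification and Sard's theorem are standard tools in generic optimization [7]. The matrix $Q(r)$ is the analogue of a stress matrix in rigidity theory, where its null space plays a central role [12].

**Lemma 3.1.** *Let $s=(u,r)\in\Sigma$ and $(\dot u,\dot r)\in T_s\Sigma$. Then*

$$
H_*\dot u=E(u)^T\big(E(u)\dot u+\dot r\big), \tag{3.2}
$$

$$
\langle\dot r,\beta(v,w)\rangle=0\quad\text{for all }v,w\in\operatorname{null}Q(r), \tag{3.3}
$$

$$
\beta(\dot u,w)\in\operatorname{ran}E(u)\quad\text{for all }w\in\operatorname{null}E(u). \tag{3.4}
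$$

*Proof.* Differentiating $Q(r)u=0$ gives $Q(r)\dot u+E(u)^T\dot r=0$, which is (3.2).

If a smooth matrix function $T(\tau)$ has constant rank, every null vector of $T(0)$ extends to a smooth null vector of $T(\tau)$. Differentiation shows that $T'(0)$ maps $\operatorname{null}T(0)$ into $\operatorname{ran}T(0)$. Apply this along a curve in $\Sigma$. For the symmetric matrix $Q(r)$ it gives (3.3), and for $E(u)$ it gives (3.4). $\square$

**Theorem 3.2.** *Let $x$ be regular and let $u$ be a stationary point of $f_x$ with residual $r$. Then*

$$
\operatorname{null}H_*=\operatorname{null}E(u)\cap\operatorname{null}Q(r). \tag{3.5}
$$

*The function $f_x$ has the Morse–Bott property at $u$, and all nearby stationary points have residual $r$. If $H_*$ is positive semi-definite, then $u$ is a local minimizer.*

*Proof.* Write $E=E(u)$ and $\mathcal K=\operatorname{null}Q(r)$, and let $\Sigma$ be the stratum of $s=(u,r)$. Since $x$ is regular, the map

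$$
D\pi:T_s\Sigma\to\mathbb R^m,\qquad(\dot u,\dot r)\mapsto E\dot u+\dot r,
$$

is onto. Hence (3.2) gives

$$
H_*\mathcal P_s=\operatorname{ran}E^T. \tag{3.6}
$$

Thus $\operatorname{ran}E^T\subset\operatorname{ran}H_*$, that is, $\operatorname{null}H_*\subset\operatorname{null}E$. Together with (3.1), this proves (3.5).

Let $\mathcal Y$ be the linear span of $\beta(\mathcal K,\mathcal K)$. Since $u\in\mathcal K$, we have $E\mathcal K\subset\mathcal Y$. We claim that equality holds. Let $T_0\subset T_s\Sigma$ be the subspace defined by $\dot r=0$. By (3.3), $\dot r$ always lies in $\mathcal Y^\perp$, so $T_0$ has codimension at most $m-\dim\mathcal Y$. As $D\pi$ is onto, $D\pi(T_0)$ has dimension at least $\dim\mathcal Y$. On the other hand, $(\dot u,0)\in T_0$ implies $Q(r)\dot u=0$, so $D\pi(T_0)\subset E\mathcal K$. This proves the claim.

The restriction $\Phi:\mathcal K\to\mathcal Y$ is therefore a submersion at $u$. Near $u$, the set

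$$
\mathcal M=\{v\in\mathcal K:\Phi(v)=\Phi(u)\}
$$

is a manifold, and its tangent space at $u$ is $\mathcal K\cap\operatorname{null}E=\operatorname{null}H_*$. Its points have residual $r$ and are stationary.

Now choose $\operatorname{rank}H_*$ components of $\nabla f_x$ with independent differentials at $u$. Near $u$, their common zero set is a manifold of the same dimension as $\mathcal M$, and it contains every stationary point. The two manifolds therefore coincide near $u$. This proves the Morse–Bott property.

The Hessian has constant rank along $\mathcal M$ near $u$. If it is positive semi-definite at $u$, it remains so along $\mathcal M$ and is positive definite on the normal spaces. Since $f_x$ is constant on $\mathcal M$, Taylor's formula along the normal directions shows that $u$ is a local minimizer. $\square$

A similar restriction to a subspace on which the quadratic map is a submersion is used for semidefinite programs in [6].

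### 3.2 Properties of the local minimizers

Theorem 3.2 does not bound the dimension of $\mathcal M$. To bound it, we compare a minimizer with nearby points where $E$ has maximal rank. For a stratum $\Sigma$, put

$$
\mathcal V=\{(s',w):s'=(u',r')\in\Sigma,\ w\in\operatorname{null}E(u')\},\qquad e(s',w)=u'+w.
$$

Since $E(u')$ has constant rank on $\Sigma$, the set $\mathcal V$ is a smooth vector bundle. The next lemma is the step that uses minimality.

**Lemma 3.3.** *Let $x$ be regular, let $u$ be a local minimizer of $f_x$ with residual $r$, and let $s=(u,r)\in\Sigma$. Then*

$$
E(u)\mathcal P_s=\operatorname{ran}E(u),\qquad \mathcal P_s+\operatorname{null}E(u)=\mathbb R^N.
$$

*Consequently $e:\mathcal V\to\mathbb R^N$ is a submersion, and hence an open map, near $(s,0)$.*

*Proof.* Write $E=E(u)$, and let $y\in\operatorname{ran}E$ be orthogonal to $E\mathcal P_s$. By (3.6), there is $v\in\mathcal P_s$ with $H_*v=E^Ty$. Then

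$$
\langle v,H_*v\rangle=\langle Ev,y\rangle=0.
$$

Since $H_*$ is positive semi-definite, $H_*v=0$. Thus $E^Ty=0$, and $y=0$ because $y\in\operatorname{ran}E$. This proves the first equality, which is equivalent to the second. The differential of $e$ at $(s,0)$ has range $\mathcal P_s+\operatorname{null}E$. $\square$

**Theorem 3.4.** *Let $x$ be regular and let $u$ be a local minimizer of $f_x$. Then*

$$
\operatorname{rank}H_*\ge d.
$$

*Moreover, let $q$ be a smooth function such that $\nabla q(v)\in\operatorname{ran}E(v)^T$ whenever $\operatorname{rank}E(v)=d$. Then $q$ is constant on the stationary points near $u$.*

*Proof.* Let $\mathcal M$ be a small connected semialgebraic neighborhood of $u$ in the manifold of stationary points. Its points are local minimizers with the same residual $r$, and at each of them the null space of the Hessian is the tangent space of $\mathcal M$.

The finitely many strata cover $\mathcal M\times\{r\}$. By (S1), the points having a neighborhood in $\mathcal M\times\{r\}$ that lies in a single stratum are dense. It suffices to show, at each such point, that

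$$
\dim\operatorname{null}H_*\le N-d\qquad\text{and}\qquad\nabla q\perp\operatorname{null}H_*. \tag{3.7}
$$

Indeed, the first assertion bounds $\dim\mathcal M$, and the second extends to all of $\mathcal M$ by continuity. We may therefore assume that $s=(u,r)$ is such a point, with stratum $\Sigma$. Then $\operatorname{null}H_*\subset\mathcal P_s$, so (3.5) gives

$$
\operatorname{null}H_*\subset\mathcal P_s\cap\operatorname{null}E(u). \tag{3.8}
$$

Choose smooth tangent vector fields on $\Sigma$ near $s$ whose first components at $s$ form a basis of $\mathcal P_s$. At a nearby point $s'=(u',r')$, their first components span a subspace $\widetilde{\mathcal P}_{s'}\subset\mathcal P_{s'}$. It has the same dimension as $\mathcal P_s$ and depends continuously on $s'$.

Let $(s',w)\in\mathcal V$ and $v\in\widetilde{\mathcal P}_{s'}$. Because $\Phi$ is quadratic, we have the exact identity

$$
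E(u'+w)v=E(u')v+\beta(v,w).
$$

By (3.4), both terms on the right lie in $\operatorname{ran}E(u')$. We thus obtain a continuous family of linear maps

$$
E(u'+w):\widetilde{\mathcal P}_{s'}\longrightarrow\operatorname{ran}E(u') \tag{3.9}
$$

between spaces of constant dimensions. By Lemma 3.3, the map (3.9) is onto at $(s,0)$, and hence near $(s,0)$. Its null space $\mathcal Z(s',w)$ therefore has constant dimension and varies continuously there. By (3.8), $\mathcal Z(s,0)$ contains $\operatorname{null}H_*$.

The points where $E$ has rank $d$ are dense, and $e$ is open near $(s,0)$. So there is a sequence $(s_\nu,w_\nu)\to(s,0)$ in $\mathcal V$ such that $E$ has rank $d$ at $v_\nu=e(s_\nu,w_\nu)$. Since $\mathcal Z(s_\nu,w_\nu)\subset\operatorname{null}E(v_\nu)$, we get

$$
\dim\operatorname{null}H_*\le\dim\mathcal Z(s,0)=\dim\mathcal Z(s_\nu,w_\nu)\le N-d.
$$

Also $\nabla q(v_\nu)\perp\mathcal Z(s_\nu,w_\nu)$, so in the limit $\nabla q(u)\perp\mathcal Z(s,0)$. This proves (3.7). $\square$

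*Remark 3.1.* The rank bound is not a consequence of genericity and the Morse–Bott property: it already fails for cubic maps. The map $\Phi(a,b)=(b^2,ab^2)$ has $d=2$, and

$$
f_x(a,b)=\tfrac12\|x\|^2-b^2(x_1+ax_2)+O(b^4).
$$

Every point $(a,0)$ with $x_1+ax_2<0$ is a Morse–Bott local minimizer whose Hessian has rank one. $\blacksquare$

The next result combines Lemma 3.3 with the averaging identity of rigidity theory [5].

**Theorem 3.5.** *Let $q$ be a quadratic form. Suppose that, for all $v$ in a dense subset of $\mathbb R^N$, the equality $\Phi(v')=\Phi(v)$ implies $q(v')=q(v)$. If $x$ is regular and $u$ is a local minimizer of $f_x$, then $\nabla q(u)\perp\operatorname{null}E(u)$.*

*Proof.* Let $s$ and $\mathcal V$ be as in Lemma 3.3. For $(s',w)\in\mathcal V$,

$$
\Phi(u'+w)=\Phi(u')+\Phi(w)=\Phi(u'-w),\qquad q(u'+w)-q(u'-w)=2\langle\nabla q(u'),w\rangle.
$$

Hence $\langle\nabla q(u'),w\rangle=0$ whenever $u'+w$ lies in the given dense set. Since $e$ is open near $(s,0)$, such pairs are dense near $(s,0)$. By continuity, the equality holds on a neighborhood of $(s,0)$. Taking $s'=s$ proves the theorem. $\square$

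The following lemma will give the converse statements.

**Lemma 3.6.** *For every nonempty open set $\mathcal O\subset\mathbb R^N$, there is a nonempty open set of data $x$ for which $f_x$ has a global minimizer in $\mathcal O$.*

*Proof.* The closure $\mathcal I$ of $\Phi(\mathbb R^N)$ is semialgebraic of dimension $d$. By the constant rank theorem, the image of the points of $\mathcal O$ where $E$ has rank $d$ contains a $d$-dimensional manifold. By (S2), we can choose such a point $u$ so that $\mathcal I$ is a smooth $d$-manifold near $y=\Phi(u)$.

Then $\Phi$ is a submersion into this manifold at $u$. Hence, for some $\varepsilon>0$, the set $\Phi(\mathcal O)$ contains every point of $\mathcal I$ within distance $\varepsilon$ of $y$. If $\|x-y\|<\varepsilon/2$, a point of $\mathcal I$ nearest to $x$ lies within distance $\varepsilon$ of $y$, and so belongs to $\Phi(\mathcal O)$. $\square$

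## 4 The variable projection framework

We now take $\Phi(A,B)=[AB]$, so that $f_x=\varphi^*$ and $H_*=\nabla^2\varphi^*$.

### 4.1 Properties of the Jacobian and Hessian matrices for arbitrary patterns

**Theorem 4.1.** *For every $W$ and generic $X$, the following assertions hold.*

1. *The function $\varphi^*$ has the Morse–Bott property at every stationary point.*
2. *At every local minimizer of $\varphi^*$, we have $\operatorname{rank}\nabla^2\varphi^*\ge d(\Omega)$.*
3. *At every local minimizer of $\psi$ where $F$ is injective,*
$$
\operatorname{null}H=\operatorname{null}J,\qquad\operatorname{rank}H=\operatorname{rank}J\ge d(\Omega)-kn.
$$
4. *If $(i,j)$ is finitely completable, then $(AB)_{ij}$ takes finitely many values on the local minimizers of $\varphi^*$.*

*Assertions 2 and 4 are sharp. For a nonempty open set of data, some global minimizer has $\operatorname{rank}\nabla^2\varphi^*\le d(\Omega)$. If $(i,j)$ is not finitely completable, then for a nonempty open set of data $(AB)_{ij}$ takes infinitely many values on the global minimizers.*

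*Proof.* Assertions 1 and 2 follow from Theorems 3.2 and 3.4.

For assertion 3, let $HC=0$ and choose $D$ with $(C,D)\in\operatorname{null}H_*$. By (3.5), $UC+FD=0$ and $C^TR=0$. The first equation gives $MC=0$ and the second gives $LC=0$, so $JC=0$. Conversely, if $JC=0$, then $MC=LC=0$, and (2.1) gives $\langle C,HC\rangle=0$. Since $H$ is positive semi-definite, $HC=0$. The rank bound follows from assertion 2 and (2.2).

For assertion 4, put $q(A,B)=(AB)_{ij}$. At a point where $E$ has rank $d(\Omega)$, appending the row $\nabla q^T$ cannot increase the rank. Thus $q$ satisfies the hypothesis of Theorem 3.4 and is locally constant on the set of local minimizers. This set is semialgebraic, so it has finitely many connected components.

For the first sharpness statement, apply Lemma 3.6 to the open set where $E$ has rank $d(\Omega)$. Near the resulting minimizer, the level set of $\Phi$ is a manifold of codimension $d(\Omega)$ consisting of global minimizers. Its tangent space lies in $\operatorname{null}H_*$. For the second statement, apply Lemma 3.6 to the open set of Lemma 2.1. $\square$

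### 4.2 Exact ranks of the Jacobian and Hessian matrices

We can now prove the main result. It covers the local minimizers of $\psi$ on all of $\mathbb R^{p\times k}$, with no smoothness assumed in advance.

**Theorem 4.2.** *For every nonnegative weight matrix $W$, the following conditions are equivalent.*

**(a)** *The pattern $\Omega$ is finitely completable.*

**(b)** *For generic $X$ and every local minimizer $A$ of $\psi$, the matrices $A$ and $\widehat B$ have rank $k$, the matrix $F$ has full column rank, and*

$$
\operatorname{null}J=\operatorname{null}H=\{AZ:Z\in\mathbb R^{k\times k}\},\qquad \operatorname{rank}J=\operatorname{rank}H=k(p-k).
$$

**(c)** *For generic $X$, problem (P0) has finitely many local minimizers.*

*Proof.* Assume (a). Let $X$ be generic, let $A$ be a local minimizer of $\psi$, and put $B=\widehat B$. Then $(A,B)$ is a local minimizer of $\varphi^*$. By Theorem 4.1,

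$$
\operatorname{rank}H_*\ge k(p+n-k),\qquad\text{that is,}\qquad\dim\operatorname{null}H_*\le k^2. \tag{4.1}
$$

We use the following observation. If $w\in\operatorname{null}E$ has the form $(C,0)$ or $(0,D)$, then $\beta(w,w)=0$, so $\langle w,H_*w\rangle=0$. Positive semi-definiteness gives $H_*w=0$, and hence also $Q(r)w=0$.

Suppose that $Az=0$ for some $z\ne0$. For every $y\in\mathbb R^n$, the observation applies to $w=(0,zy^T)$ and gives $Ryz^T=0$. Thus $R=0$ and $H_*=E^TE$. By (2.3), this matrix has rank less than $k(p+n-k)$, contradicting (4.1). So $A$ has rank $k$, and the same argument applies to $B$.

The space $\mathcal G\subset\operatorname{null}H_*$ therefore has dimension $k^2$, and (4.1) yields

$$
\operatorname{null}H_*=\mathcal G. \tag{4.2}
$$

If $FD=0$, the observation shows that $(0,D)=(AZ,-ZB)$ for some $Z$. Then $Z=0$ and $D=0$, so $F$ is injective. Projecting (4.2) onto the first factor gives $\operatorname{null}H=\{AZ\}$. Assertion 3 of Theorem 4.1 completes the proof of (b).

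Every factorization of a local minimizer of (P0) is a local minimizer of $\varphi^*$. Assertion 4 of Theorem 4.1, applied to each position, therefore gives (c).

Now suppose that (a) fails. By the first sharpness statement of Theorem 4.1, for an open set of data there is a global minimizer $(A,B)$ with $\operatorname{rank}H_*<k(p+n-k)$. The matrix $A$ minimizes $\psi$. Either $F$ is not injective, or (2.2) gives $\operatorname{rank}H<k(p-k)$. In both cases (b) fails. The second sharpness statement shows that (c) fails. $\square$

**Corollary 4.1.** *If $\Omega$ is finitely completable and $X$ is generic, then $\psi$ is analytic near each of its local minimizers, and hypotheses (H1)–(H3) hold there. The Riemannian Newton method on the Grassmann manifold converges locally quadratically to the column space of each such minimizer.*

*Proof.* Injectivity of $F$ is an open condition, which gives analyticity and (H1). The rank of $J$ cannot decrease near the minimizer, and it cannot exceed $k(p-k)$ because the residual is invariant under $A\mapsto AZ$. This gives (H2). Hypothesis (H3) holds because $H$ is positive semi-definite with the same null space as $J$. The induced function on the Grassmann manifold thus has a nondegenerate critical point, near which Newton's method converges quadratically [1, Theorem 6.3.2]. $\square$

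*Remark 4.1.* Some data must be excluded. If $X=I_2$, $k=1$ and all weights equal one, then $\psi$ is constant on $A\ne0$, so $H=0$ at every minimizer. Minimality is also needed for the rank bound of Theorem 4.1. If all weights are positive and $n>p+k$, then $(0,0)$ is a stationary point of $\varphi^*$ for every $X$, and its Hessian has rank at most $2kp<k(p+n-k)$. $\blacksquare$

### 4.3 Kaufman's approximation and uniqueness of the solution

**Theorem 4.3.** *Problem (P0) has at most one solution for generic $X$ if and only if $\Omega$ is uniquely completable. In that case, for generic $X$, every local minimizer $A$ of $\psi$ satisfies*

$$
\operatorname{null}M=\operatorname{null}J=\operatorname{null}H,\qquad\operatorname{rank}M=k(p-k),
$$

*and no other matrix of rank at most $k$ agrees with $A\widehat B$ on $\Omega$.*

*Proof.* If $\Omega$ is not uniquely completable, apply Lemma 3.6 to the interior of $\mathcal B$. This gives an open set of data for which (P0) has at least two solutions.

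Suppose that $\Omega$ is uniquely completable and $X$ is generic. By Lemma 2.1, Theorem 4.2 applies. Let $A$ be a local minimizer of $\psi$, put $u=(A,\widehat B)$, and let $\Sigma$ be the stratum of $s=(u,r)$.

Since the complement of $\mathcal B$ is dense, each entry of the product $AB$ is a quadratic form satisfying the hypothesis of Theorem 3.5. Hence $C\widehat B+AD=0$ for every $(C,D)\in\operatorname{null}E(u)$. Both factors have rank $k$, so

$$
\operatorname{null}E(u)=\mathcal G. \tag{4.3}
$$

As $E(u)=\begin{bmatrix}U&F\end{bmatrix}$, equation (2.2) gives $\operatorname{rank}M=k(p-k)$. Since $\operatorname{null}H=\operatorname{null}J\subset\operatorname{null}M$, the three null spaces coincide.

We next show that $u\notin\mathcal B$. Otherwise, by the choice of the strata, every point of $\Sigma$ has its first component in $\mathcal B$. Membership in $\mathcal B$ depends only on the product of the two factors. The map

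$$
\Sigma\times GL_k(\mathbb R)\to\mathbb R^N,\qquad\big(((A',B'),r'),Z\big)\mapsto(A'Z,Z^{-1}B'),
$$

would therefore take its values in $\mathcal B$. Its differential at $(s,I_k)$ has range $\mathcal P_s+\mathcal G$, which is $\mathbb R^N$ by (4.3) and Lemma 3.3. Then $\mathcal B$ would have nonempty interior, a contradiction.

It remains to compare two global minimizers, for which we use a standard argument [8]. The function $g(x)=\inf_v f_x(v)$ is semialgebraic, so it is differentiable at generic $x$. If $v$ is a global minimizer of $f_x$, the function $x'\mapsto f_{x'}(v)-g(x')$ is nonnegative and vanishes at $x$. Hence $x-\Phi(v)=\nabla g(x)$, and all solutions of (P0) agree on $\Omega$. If a solution exists, then $\psi$ has a global minimizer $A$, and $(A,\widehat B)\notin\mathcal B$. Thus $A\widehat B$ is the only solution. $\square$

**Corollary 4.2.** *Let $\Omega$ be uniquely completable with $|\Omega|=k(p+n-k)$. For generic $X$, every local minimizer of $\psi$ has zero residual and is therefore global.*

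*Proof.* By (4.3), $E(u)$ has rank $k(p+n-k)=m$. Hence $E(u)^Tr=0$ forces $r=0$. $\square$

We finally show that finite completability does not control the rank of $M$. We use the $4\times4$ pattern with missing diagonal, which is known to have typical completion ranks two and three [2].

**Theorem 4.4.** *Let $p=n=4$ and $k=2$, with weight zero on the diagonal and weight one elsewhere. This pattern is finitely completable. For a nonempty open set of data, $\psi$ has a local minimizer at which*

$$
\operatorname{rank}J=\operatorname{rank}H=4\qquad\text{and}\qquad\operatorname{rank}M=3.
$$

*Proof.* Identify $\mathbb R^{12}$ with the matrices having zero diagonal. Put $u=(A,B)$, where

$$
A=\begin{bmatrix}1&0\\0&1\\1&1\\1&-1\end{bmatrix},\qquad B=\begin{bmatrix}0&1\\-1&0\end{bmatrix}A^T,
$$

and let

$$
\Gamma=\begin{bmatrix}-1&-1\\-1&1\\1&0\\0&1\end{bmatrix},\qquad R_0=\Gamma\begin{bmatrix}0&1\\-1&0\end{bmatrix}\Gamma^T=\begin{bmatrix}0&-2&1&-1\\2&0&-1&-1\\-1&1&0&1\\1&1&-1&0\end{bmatrix}.
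$$

The columns of $\Gamma$ span $\operatorname{null}A^T=\operatorname{null}B$. Thus $\operatorname{null}E(u)^T$ consists of the matrices $\Gamma Z\Gamma^T$ with zero diagonal. This condition forces $Z$ to be skew-symmetric. Hence $\operatorname{null}E(u)^T$ is spanned by $R_0$, and $E(u)$ has rank $11$ and a null space of dimension $5$.

Let $\Delta=\operatorname{diag}(1,1,-1,-1)$ and $w=(C,D)=(\Delta B^T,A^T\Delta)$. Direct calculation gives

$$
CB+AD=\operatorname{diag}(2,2,-4,-4),\qquad\langle R_0,\beta(w,w)\rangle=2\langle R_0,CD\rangle=32.
$$

So $w\in\operatorname{null}E(u)$, and $w\notin\mathcal G$ because $Q(R_0)$ vanishes on $\mathcal G$. Choose a complement $\mathcal W$ of $\mathcal G$ containing $w$.

The restriction of $E(u)$ to $\mathcal W$ is a $12\times12$ matrix whose right and left null spaces are spanned by $w$ and $R_0$. The determinant of the restriction of $E(u+\varepsilon w)=E(u)+\varepsilon E(w)$ has nonzero derivative at $\varepsilon=0$, since $\langle R_0,E(w)w\rangle=32$. Therefore $d(\Omega)=12$, and the pattern is finitely completable.

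Take $X=AB-\tau R_0$ with $\tau>0$. Then $u$ is stationary, with Hessian

$$
H_*=E(u)^TE(u)+\tau Q(R_0).
$$

On $\mathcal W$, the first term is positive semi-definite with null space spanned by $w$, and the second is positive on $w$. Thus $H_*$ is positive definite on $\mathcal W$ for small $\tau$. Fix such a $\tau$.

By the implicit function theorem, for all data near $X$, the restriction of $\varphi^*$ to $u+\mathcal W$ has a nondegenerate local minimizer $u'=(A',B')$ near $u$. Since $\mathcal W$ is complementary to $\mathcal G$, invariance shows that $u'$ is a local minimizer of $\varphi^*$, with Hessian of rank $12$. Any two rows of $A$ are independent, so $F$ is injective at $A$ and at $A'$. Hence $A'$ is a local minimizer of $\psi$, and $\operatorname{rank}H=4$ by (2.2). As in the proof of Theorem 4.1, positive semi-definiteness gives $\operatorname{null}J\subset\operatorname{null}H$. Since $J$ vanishes on $\{A'Z\}$, its rank is $4$.

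Finally, the residual at $u'$ is close to $-\tau R_0$, so it is a nonzero element of $\operatorname{null}E(u')^T$. The rank of $E(u')$ is therefore at most $11$, and it is at least $11$ because $u'$ is near $u$. By (2.2), $\operatorname{rank}M=3$. $\square$

## 5 Conclusions and discussion

For generic data, two properties of the pattern govern the minimizers of the WLRA problem. Finite completability is necessary and sufficient for the hypotheses of [22, Theorem 5.10] to hold at all local minimizers. Unique completability is necessary and sufficient for the solution to be unique when it exists. It also gives the conclusion of [22, Theorem 5.3] at all local minimizers, with no fully observed column required.

These results distinguish the two usual Gauss–Newton methods. On a finitely completable pattern with generic data, removing the $k^2$ directions $AZ$ makes the Golub–Pereyra system nonsingular near every local minimizer. The same is true of Kaufman's system on a uniquely completable pattern. Without unique completability, Theorem 4.4 shows that dropping $L$ can create an additional null direction that persists under perturbation of the data.

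Two questions remain open. Our arguments determine ranks but give no quantitative lower bound on the smallest nonzero eigenvalue of $H$. Also, Theorem 4.1 treats finite completability one position at a time, and we do not know whether the uniqueness statement of Theorem 4.3 has a similar entrywise form.
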